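# Tandem Queues with Hybrid Abandonment Lie Between E₂/M/1 and M/M/1

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hybrid-abandonment tandem queue, jobs may abandon the first stage but not the second. We ask how much the first stage can change congestion at the second, once the throughput is fixed.

Let the first stage be a stable first-come-first-served M/M/$s$ queue with an arbitrary patience distribution, and let the second be a single exponential server with load $\rho<1$. We prove that the stationary second queue length is stochastically no larger than that of M/M/1 and no smaller than that of E₂/M/1, both at load $\rho$. Both bounds are attained. Hence abandonment never raises the mean second queue length above its M/M/1 value, and always lowers it by less than one quarter. We also prove that the two queue lengths are negatively dependent at every load. The same results hold for a monotone class of birth-death first stages.

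When the first stage has one server and is at least as fast as the second, we find a patience distribution that minimizes the tail decay rate of the second queue at a given throughput. Its form changes at first-stage utilization $1/2$. Finally, we show that the heavy-traffic constant of Curtis, Grosof and Iravani has infimum $3/4$ and supremum $1$.

## 1 Introduction

Many services let a job leave while it waits for a first operation, but commit it to all later ones. Curtis, Grosof and Iravani [6] call these *hybrid-abandonment* systems. They study an M/M/1+M queue feeding an exponential server and prove that, as the second load $\rho$ approaches $1$, the scaled second queue length $(1-\rho)Q_2$ converges to an exponential variable. Its mean $M^{(0)}$ is expressed through a product of infinite matrices.

Their simulation tables show two patterns that a limit theorem does not explain. The reported means of $Q_2$ lie modestly below the M/M/1 value $\rho/(1-\rho)$, and no reported correlation between the two queue lengths is positive. Abandonment appears to smooth the flow of jobs as well as thin it. We therefore ask:

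> At a fixed throughput, does abandonment upstream always help the second queue, and by how much can it help?

For an M/M/$s$ first stage with any patience distribution, our answer is

$$
\rho\,\sigma^{k-1}\;\le\;\mathbb P(Q_2\ge k)\;\le\;\rho^{k}\quad(k\ge1),\qquad\text{where }\ \sigma+\sqrt\sigma=2\rho. \tag{1}
$$

The right side is the tail of M/M/1. The left side is the tail of E₂/M/1, the queue with Erlang-2 interarrival times. Both depend only on $\rho$, and both are attained (Theorem 3). In particular, the mean of $Q_2$ always lies between $3/4$ and $1$ times its M/M/1 value.

The main difficulty is the lower bound. The jobs entering the second stage do not form a renewal process, and a change of measure controls only the exponential decay rate of $Q_2$. We pass from the decay rate to a bound at every $k$, with no loss in the constant, by using monotonicity of the first stage in both directions of time (Theorem 1).

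### 1.1 Structure

Section 2 reviews prior work, and Section 3 defines the models. Section 4 states the results, from general phase processes down to the model of [6]. Section 5 gives the proofs. Section 6 compares the bounds with the simulations reported in [6].

## 2 Prior Work

### 2.1 Tandem Queues with Abandonment

Without abandonment, Burke's theorem [4] makes the second stage an M/M/1 queue independent of the first. With abandonment, Reed and Ward [13] give diffusion approximations, and Wang et al. [17] give a numerical method. The closest work is [6], which treats one first-stage server with exponential patience in heavy traffic. Our bounds hold at every load, for any number of first-stage servers and any patience distribution.

### 2.2 Variability of Departure Processes

Nazarathy and Weiss [11] showed that finite-buffer queues can have departure counts with smaller long-run variance than a Poisson process. Daley, Nazarathy and Wang [7] derive a formula for this variance for thinned counts in finite birth-death processes, and observe the reduction numerically in queues with abandonment. These works concern a second moment of the flow. We bound the whole distribution of the queue that receives it.

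Our bound on the decay rate speeds up the dynamics and pays the resulting relative entropy. We take this idea from the kinetic uncertainty relations of Garrahan [9] and Di Terlizzi and Baiesi [8].

### 2.3 Stochastic Comparison and Time Reversal

Comparing time averages with arrival averages is a classical route to bounds in terms of Poisson input, under ageing assumptions on the arrivals [12, 16]. Our upper bound follows that route, with negative dependence in place of an ageing assumption. Shanthikumar and Jafari [15] use negative dependence between buffers to bound a three-server line with blocking. Cao, Hu and Wang [5] combine reversal with oppositely ordered factors in an M/D/1 → M/1 line without abandonment.

The duality between attained and virtual waiting times goes back to Sengupta [14]. Yao [18] gives a time-reversal form for M/M/$s$/$k$ queues. We prove the version we need for impatient jobs in Lemma 2.

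## 3 Model and Definitions

### 3.1 Phase Processes and the Second Queue

A *phase process* is a stationary ergodic strong Markov process $Y$ on a subset of $\mathbb R$, with stationary law $\pi$, some of whose jumps are marked. A marked jump, or *transfer*, sends one job to the second queue. From phase $y$, transfers occur at rate $r(y)$, and the new phase has law $J(y,\cdot)$. Let $D(a,b]$ count the transfers in $(a,b]$. The throughput is $\bar\lambda=\mathbb E\,r(Y)>0$.

The second stage has one exponential server of rate $\mu_2$ and an unlimited buffer. We always assume $\rho=\bar\lambda/\mu_2<1$. If $S$ is an independent Poisson process of rate $\mu_2$, the stationary number of jobs at this stage is

$$
Q_2=\sup_{t\ge0}\big(D(-t,0]-S(-t,0]\big). \tag{2}
$$

We write $Y$ for $Y(0)$, and $Q_1$ for the number of jobs at the first stage at time $0$.

**Definition 1 (Self-Regulating).** A phase process is *self-regulating* if the following hold.

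- **(a)** The rate $r$ is nondecreasing, and $J(y,\cdot)$ is stochastically nondecreasing on $\{r>0\}$.
- **(b)** For $y\le y'$, copies started at $y$ and $y'$ can be coupled so that every transfer time of the first is a transfer time of the second.
- **(c)** For $y\le y'$, the pasts given $Y(0)=y$ and given $Y(0)=y'$ can be coupled so that $D(-t,0]\ge D'(-t,0]$ for all $t\ge0$.

Thus a higher phase means more transfers in the future and fewer in the past.

### 3.2 Birth-Death First Stages

Here $Y=Q_1$ is an irreducible positive recurrent birth-death process on $\{0,\dots,K\}$ or $\mathbb N_0$, with bounded birth rates $\lambda_n$. In state $n$, transfers occur at rate $r_n$ and abandonments at rate $\theta_n$. Put

$$
m_n=\lambda_n\,\frac{r_{n+1}}{r_{n+1}+\theta_{n+1}},
$$

with $m_K=0$ in the finite case. The stage is *monotone* if $r_n$ is nondecreasing and $m_n$ is nonincreasing. Examples include M/M/$s$ queues with exponential patience, a finite buffer, a nonincreasing joining probability, or any combination of these.

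### 3.3 First Stages with General Patience

The M/M/$s$+GI stage has Poisson arrivals of rate $\lambda$ and $s$ exponential servers of rate $\mu_1$, and it serves jobs in order of arrival. Jobs have i.i.d. patience times in $[0,\infty]$, independent of arrivals and services. A job abandons if its patience runs out while it waits. A job that finds a free server is always served.

Let $p(x)$ be the probability that the patience exceeds $x\ge0$, and set $p(x)=1$ for $x<0$. Write

$$
H(x)=\int_0^xp(y)\,dy,\qquad \nu=s\mu_1 .
$$

We assume the stability condition $\lambda p(\infty)<\nu$, where $p(\infty)=\lim_{x\to\infty}p(x)$. The model of [6] has $s=1$ and $p(x)=e^{-\theta x}$.

### 3.4 Benchmark Queues

For $v\in(0,1/2]$, consider renewal input whose interarrival time is the sum of independent exponentials with means $v/\bar\lambda$ and $(1-v)/\bar\lambda$. Its Laplace transform is $1/z_v(w)$, where

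$$
z_v(w)=\Big(1+\frac{vw}{\bar\lambda}\Big)\Big(1+\frac{(1-v)w}{\bar\lambda}\Big).
$$

The map $w\mapsto\mu_2(1-1/z_v(w))$ is bounded and strictly concave, and it starts from $0$ with slope $1/\rho>1$. It therefore has a unique positive fixed point $w_v$. It lies above the diagonal on $(0,w_v)$ and below it on $(w_v,\infty)$. Put

$$
\sigma_v=1/z_v(w_v)=1-w_v/\mu_2 .
$$

By the classical GI/M/1 formula [1], the time-stationary queue with this input has tail $\rho\sigma_v^{k-1}$ for $k\ge1$.

The number $\sigma_v$ is strictly decreasing in $v$. For $v=1/2$ the fixed-point equation reduces to $\sigma+\sqrt\sigma=2\rho$, so $\sigma_{1/2}$ is the $\sigma$ of (1).

## 4 Main Results

We begin with general phase processes. For these, the decay rate alone gives a lower bound on the entire distribution.

**Theorem 1.** *If the phase process is self-regulating, then $\mathbb P(Q_2\ge k\mid Y=y)$ is nonincreasing in $y$. The decay rate $\eta=\lim_k\mathbb P(Q_2\ge k)^{1/k}$ exists, and*

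$$
\rho\,\eta^{k-1}\le\mathbb P(Q_2\ge k)\le\rho^k\qquad(k\ge1).
$$

The proof is in Section 5.1. For our two classes of first stages, we then show that $\eta\ge\sigma$.

**Theorem 2.** *For a monotone birth-death first stage, (1) holds, and $\mathbb P(Q_2\ge k\mid Q_1=n)$ is nonincreasing in $n$.*

The proof is in Section 5.3.

**Theorem 3.** *For a stable M/M/$s$+GI first stage, (1) holds, and*

$$
\operatorname{Cov}\big(f(Q_1),g(Q_2)\big)\le0
$$

*for all nondecreasing $f,g$ with $f(Q_1)$ and $g(Q_2)$ square integrable. At every load, each side of (1) is attained by some such stage, for all $k$ simultaneously.*

The proof is in Section 5.6.

**Corollary 1.** *In the settings of Theorems 2 and 3,*

$$
\frac34\cdot\frac{\rho}{1-\rho}<\mathbb E Q_2\le\frac{\rho}{1-\rho}.
$$

*Neither constant can be improved.*

Next we fix the first server and ask which patience distribution is best for the second queue. The arrival rate is adjusted to keep the throughput fixed.

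**Theorem 4.** *Fix $s=1$, $\mu_1$, $\mu_2$ and $\bar\lambda<\min(\mu_1,\mu_2)$. Put $u=\bar\lambda/\mu_1$ and $v=\min(u,1/2)$.*

1. *Every stable pair $(\lambda,p)$ with throughput $\bar\lambda$ has $\mathbb P(Q_2\ge k)\ge\rho\sigma_v^{k-1}$ for all $k\ge1$.*
2. *If $u\le1/2$, zero patience gives equality for all $k$. It therefore minimizes $Q_2$ stochastically.*
3. *Suppose $u>1/2$ and $\rho\ge u(2u-1)$; the second condition holds whenever $\mu_2\le\mu_1$. Take $\lambda=2\bar\lambda$, and let the patience be $0$ with probability $1/(2u)$ and $\infty$ otherwise. This pair has throughput $\bar\lambda$ and attains the smallest possible decay rate, $\eta=\sigma$.*

The proof is in Section 5.7. For $u>1/2$, zero patience gives the strictly worse decay rate $\sigma_{1-u}$.

Finally, we return to the model of [6]. Fix $\mu_1>\mu_2$ and $\theta>0$, and raise $\lambda$ so that $\rho\uparrow1$. By [6, Theorem 3], $(1-\rho)Q_2$ converges in law to an exponential variable. Let $M^{(0)}$ denote its mean.

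**Theorem 5.** *With $v=\min(\mu_2/\mu_1,1/2)$, we have $(1-\rho)\mathbb EQ_2\to M^{(0)}$ and*

$$
1-v(1-v)\le M^{(0)}\le1 .
$$

*If $\mu_1\ge2\mu_2$, then $M^{(0)}\to1-v(1-v)$ as $\theta\to\infty$. Over all parameters, $\inf M^{(0)}=3/4$ and $\sup M^{(0)}=1$.*

The proof is in Section 5.8.

## 5 Proofs

We first prove Theorem 1. Lemma 1 then reduces the bound on $\eta$ to an exponential moment of $D$, and Theorem 2 follows. For general patience, Lemma 2 identifies the time reversal of the first stage, Lemma 3 verifies Definition 1, and Lemma 4 bounds the exponential moment.

We use two standard inequalities. Chebyshev's inequality says that a nondecreasing and a nonincreasing function of the same real random variable have nonpositive covariance. The entropy inequality, a consequence of Jensen's inequality, says that for $\tilde{\mathbb P}\ll\mathbb P$,

$$
\log\mathbb E e^{F}\ge\tilde{\mathbb E}F-\tilde{\mathbb E}\log\frac{d\tilde{\mathbb P}}{d\mathbb P}. \tag{3}
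$$

### 5.1 Bounds for Self-Regulating Phase Processes

*Proof of Theorem 1.* Let $g_k(y)=\mathbb P(Q_2\ge k\mid Y=y)$. By (2) and condition (c), $g_k$ is nonincreasing.

**Part 1: The upper bound.** Upward and downward crossings between levels $i$ and $i+1$ have the same rate:

$$
\mathbb E\big[r(Y)\mathbf 1\{Q_2=i\}\big]=\mu_2\,\mathbb P(Q_2=i+1).
$$

Summing over $i\ge k$ gives

$$
\mu_2\,\mathbb P(Q_2\ge k+1)=\mathbb E\big[r(Y)g_k(Y)\big]. \tag{4}
$$

By Chebyshev's inequality, the right side is at most $\bar\lambda\,\mathbb P(Q_2\ge k)$. Induction gives $\mathbb P(Q_2\ge k)\le\rho^k$. In particular $\mathbb EQ_2<\infty$. Taking $k=0$ in (4) gives $\mathbb P(Q_2\ge1)=\rho$.

**Part 2: A submultiplicative inequality.** Let $\pi^0(dy)=r(y)\pi(dy)/\bar\lambda$ be the law of the phase just before a transfer. Define

$$
a_m=\int g_m\,d\pi^0=\frac{\mathbb P(Q_2\ge m+1)}{\rho},\qquad L(k)=\mathbb E(Q_2-k)^+=\sum_{l>k}\mathbb P(Q_2\ge l).
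$$

The second expression for $a_m$ is (4).

Consider a busy period of the second queue that starts with a transfer from phase $y$. For $j\ge1$, let $T_j(y)$ be the expected time during this busy period with at least $j$ jobs present.

The function $T_j$ is nondecreasing. To see this, use (a) and (b) to couple two such busy periods so that the one with the higher initial phase receives every transfer of the other. With a common $S$, it is at least as long and always holds at least as many jobs.

Every instant at which the second queue holds at least $i+j$ jobs belongs to exactly one excursion above level $i$. That excursion starts with a transfer that finds $i$ jobs. During it, the queue length minus $i$ evolves as a busy period. Campbell's formula and the strong Markov property therefore give

$$
\mathbb P(Q_2\ge i+j)=\mathbb E\big[r(Y)\mathbf 1\{Q_2=i\}\,T_j(Y)\big].
$$

Take $j=k+1$ and sum over $i\ge m$:

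$$
L(m+k)=\bar\lambda\int g_m\,T_{k+1}\,d\pi^0 .
$$

The case $m=0$ shows that $\bar\lambda\int T_{k+1}\,d\pi^0=L(k)<\infty$. Since $g_m$ is nonincreasing and $T_{k+1}$ is nondecreasing, Chebyshev's inequality under $\pi^0$ yields

$$
L(m+k)\le a_m\,L(k)\qquad(m,k\ge0). \tag{5}
$$

**Part 3: The lower bound.** Fix $m\ge1$. Iterating (5) gives, for every $l$,

$$
\mathbb P(Q_2\ge l+1)\le L(l)\le a_m^{\lfloor l/m\rfloor}\,\mathbb EQ_2 .
$$

Hence $\eta:=\limsup_l\mathbb P(Q_2\ge l)^{1/l}$ satisfies $\eta\le a_m^{1/m}$. Equivalently, $\mathbb P(Q_2\ge m+1)\ge\rho\eta^m$. This is the lower bound, and it also shows that the limit superior is a limit. ∎

### 5.2 From Exponential Moments to the Decay Rate

For $z>1$, let

$$
\Lambda(z)=\liminf_{t\to\infty}\frac1t\log\mathbb E\,z^{D(0,t]} .
$$

**Lemma 1.** *Let the phase process be self-regulating and let $v\in(0,1/2]$. If $\Lambda(z_v(w))\ge w$ for all $w>0$, then $\eta\ge\sigma_v$. For $v=1/2$, the hypothesis reads*

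$$
\Lambda(\kappa^2)\ge2\bar\lambda(\kappa-1)\qquad\text{for all }\kappa>1. \tag{6}
$$

*Proof.* Take $w>w_v$ and $z=z_v(w)$, so that $w>\mu_2(1-1/z)$. By (2), for every $t$,

$$
\mathbb E z^{Q_2}\ge\mathbb E z^{D(0,t]}\,e^{-\mu_2(1-1/z)t}.
$$

The right side tends to infinity. Thus $\mathbb Ez^{Q_2}=\infty$, which forces $\eta\ge1/z$. Now let $w\downarrow w_v$. ∎

### 5.3 Birth-Death First Stages

*Proof of Theorem 2.* Condition (a) is immediate.

For (b), consider copies in states $n<n'$. Let them make joint transfers at rate $r_n$, and let the upper copy make further transfers at rate $r_{n'}-r_n$. All other jumps occur separately. Once the copies meet, they move together. Their difference changes by at most one at each jump, so they never cross.

For (c), detailed balance shows that the reversed chain is the same birth-death chain. Transfers become marked births, which occur at rate $m_n$, because

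$$
\pi_nm_n=\pi_{n+1}r_{n+1}. \tag{7}
$$

Give copies in states $n<n'$ joint marked births at rate $m_{n'}$. Give the lower copy further marked births at rate $m_n-m_{n'}$. Treat all other jumps as before. This proves (c).

It remains to prove (6). Return to forward time, and tag each birth from state $n$ independently with probability $m_n/\lambda_n$. Let $\tilde{\mathbb P}$ multiply the rates of tagged births and of transfers by $\kappa$. By (7), $\pi$ is still stationary, and we start both processes from it.

If $B_t$ counts tagged births, the log-likelihood ratio on $[0,t]$ is

$$
\big(B_t+D(0,t]\big)\log\kappa-(\kappa-1)\int_0^t\big(m_{Y(\tau)}+r_{Y(\tau)}\big)\,d\tau .
$$

Under $\tilde{\mathbb P}$, each count has mean $\kappa\bar\lambda t$, and the integral has mean $2\bar\lambda t$. Applying (3) with $F=2D(0,t]\log\kappa$ gives

$$
\log\mathbb E\kappa^{2D(0,t]}\ge2\bar\lambda(\kappa-1)t .
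$$

Theorem 1 and Lemma 1 complete the proof. ∎

### 5.4 Time Reversal for General Patience

For the M/M/$s$+GI stage we use two processes on $\{-s,\dots,-1\}\cup[0,\infty)$. When some server is idle, both equal minus the number of idle servers. Put $r(y)=\mu_1(s+\min(y,0))$.

**The age process $Y$.** When all servers are busy, $Y(t)$ is the time since the arrival of the job that most recently entered service. Later arrivals and their patience times have not yet affected the path of $Y$. So, given this path and $Y(t)=x\ge0$, the ages of the waiting jobs form a Poisson process on $(0,x)$ with intensity $\lambda p(\cdot)$. At a service completion, the oldest waiting job enters service.

Hence $Y$ is Markov, with the following dynamics.

- From $y<0$, it steps to $y+1$ at rate $\lambda$, and makes a transfer to $y-1$ at rate $r(y)$.
- From $x\ge0$, it rises at unit speed and makes transfers at rate $\nu$. A transfer lands at $a\in(0,x)$ with density $\lambda p(a)e^{-\lambda(H(x)-H(a))}$, and at $-1$ with probability $e^{-\lambda H(x)}$.

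This is our phase process.

**The offered-wait process $V$.** When all servers are busy, $V(t)$ is the wait of an infinitely patient job arriving at time $t$. Call the arrival of a job that will be served an *acceptance*. The dynamics of $V$ are as follows.

- Acceptances occur at rate $\lambda p(y)$. They move $V$ to $y+1$ if $y\le-2$. Otherwise they move it to $y^++\zeta$, where $\zeta$ is exponential with rate $\nu$.
- From $y<0$, it steps to $y-1$ at rate $r(y)$.
- On $(0,\infty)$ it falls at unit speed, and on reaching $0$ it moves to $-1$.

Baccelli and Hébuterne [2] (see also [19]) show that $V$ is positive recurrent when $\lambda p(\infty)<\nu$. Its stationary law is

$$
\pi_{n-s}=\pi_{-s}\frac{(\lambda/\mu_1)^n}{n!}\quad(0\le n<s),\qquad
\pi(dx)=\lambda\pi_{-1}e^{\lambda H(x)-\nu x}\,dx\quad(x\ge0). \tag{8}
$$

**Lemma 2.** *In stationarity, the time reversal of $Y$ with its transfers has the law of $V$ with its acceptances.*

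*Proof.* Each process alternates between independent stays at $-1$ and independent excursions from $-1$. In both, a stay is exponential with rate $\lambda+r(-1)$, and the next excursion is upward with probability $\lambda/(\lambda+r(-1))$. It suffices to show that a reversed excursion of $Y$ has the law of an excursion of $V$.

The downward excursions of the two processes follow the same birth-death chain. Such an excursion crosses each edge equally often in both directions, so reversal preserves its probability. Reversal turns the downward steps, which are the transfers, into upward steps, which are the acceptances.

An upward excursion of $Y$ with $n$ transfers climbs from $a_{i-1}$ to $b_i$ and drops to $a_i$, for $i=1,\dots,n$. Here $a_0=a_n=0$, and the last drop means a move to $-1$. On the set where $b_i>\max(a_{i-1},a_i)$ for all $i$, its density is

$$
\prod_{i=1}^n\nu e^{-\nu(b_i-a_{i-1})}e^{-\lambda(H(b_i)-H(a_i))}\prod_{i=1}^{n-1}\lambda p(a_i).
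$$

The reversed path jumps from $a_i$ to $b_i$ and descends to $a_{i-1}$, for $i=n,\dots,1$. Its density as an excursion of $V$ is

$$
\prod_{i=1}^n\nu e^{-\nu(b_i-a_i)}e^{-\lambda(H(b_i)-H(a_{i-1}))}\prod_{i=1}^{n-1}\lambda p(a_i).
$$

These are equal because $a_0=a_n$. The $n$ transfers become the $n$ acceptances. Since excursions of $V$ are finite with finite mean length, so are those of $Y$. ∎

**Lemma 3.** *The age process is self-regulating.*

*Proof.* For (a), the rate $r$ is nondecreasing. A transfer from $x\ge0$ lands at the largest point of a fixed Poisson process in $(0,x)$, or at $-1$ if there is none. This landing point is nondecreasing in $x$ and is at least $-1$. A transfer from $y<0$ lands at $y-1\le-2$. So $J$ is stochastically monotone.

For (b), consider copies at $y<y'$. Let them make joint transfers at rate $r(y)$, with ordered landing points. Let the upper copy make further transfers at rate $r(y')-r(y)$. This rate is positive only if $y<0$, and then the upper copy lands at or above $y$. Upward steps occur separately and preserve the order, as does the drift. Copies that meet move together.

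For (c), by Lemma 2 it suffices to couple copies of $V$ so that every acceptance time is nondecreasing in the initial state. We use a Kiefer–Wolfowitz recursion [10] for the vector $c$ of times at which the servers finish their accepted work.

Take independent exponentials $e_1,\dots,e_{s-1}$ of rate $\mu_1$. Start from

$$
c=(y,\,y+e_1,\dots,y+e_{s-1})\quad\text{if }y\ge0,\qquad
c=(0,\,e_1,\dots,e_{s+y},\,0,\dots,0)\quad\text{if }y<0 .
$$

This vector is coordinatewise nondecreasing in $y$.

Take further independent exponentials $\xi_k$ of rate $1$ and $\chi_k$ of rate $\mu_1$, and put $t_0=0$. The $k$th acceptance time $t_k$ is the first $t$ with

$$
\int_{t_{k-1}}^{t}\lambda\,p(\min c-\tau)\,d\tau=\xi_k .
$$

At that time, replace a smallest coordinate of $c$ by $\max(\min c,t_k)+\chi_k$.

This construction realizes $V$, which equals $\min c-t$ when that is positive, and minus the number of idle servers otherwise. Indeed, by memorylessness, the other busy servers always finish at independent exponential times after $\max(\min c,t)$, given the history of $V$.

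Use the same random variables for all initial states. Since $p$ is nonincreasing, raising $t_{k-1}$ or $\min c$ can only raise $t_k$. The sorted updated vector is nondecreasing in $t_k$ and in the sorted old vector. By induction, every $t_k$ is nondecreasing in $y$. ∎

### 5.5 Exponential Moments for General Patience

**Lemma 4.** *Let $\kappa_1,\kappa_2\ge1$, not both equal to $1$. Suppose the M/M/$s$+GI stage with service rate $\kappa_1\mu_1$, arrival rate $\kappa_2\lambda$ and the same $p$ is stable. If its throughput is $\ell$, then*

$$
\Lambda(\kappa_1\kappa_2)\ge\ell\Big(2-\frac1{\kappa_1}-\frac1{\kappa_2}\Big).
$$

*Proof.* Let $\tilde{\mathbb P}$ be the law of the stationary process $V$ for the modified stage, and let $\tilde\pi$ be its marginal. On $[0,t]$, let $A_t$ count acceptances, let $B_t$ count downward steps between negative states, and let $\zeta_i$ be the exponential jump sizes. The log-likelihood ratio is

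$$
\begin{aligned}
\log\frac{d\tilde\pi}{d\pi}(V(0))
&+\Big[A_t\log\kappa_2-(\kappa_2-1)\int_0^t\lambda p(V)\,d\tau\Big]\\
&+\Big[B_t\log\kappa_1-(\kappa_1-1)\int_0^t r(V)\mathbf 1\{V<0\}\,d\tau\Big]
+\sum_i\big[\log\kappa_1-(\kappa_1-1)\nu\zeta_i\big].
\end{aligned}
$$

We take expectations under $\tilde{\mathbb P}$, writing $\varphi(\kappa)=\log\kappa-1+1/\kappa$.

By (8), the first term grows at most linearly in $V(0)$, and $\tilde\pi$ has an exponential tail. Its mean is therefore a finite constant $C$. The first bracket has mean $\ell t\,\varphi(\kappa_2)$. The remaining terms have mean $\varphi(\kappa_1)$ times the expected number of downward steps and exponential jumps.

In stationarity, downward steps between negative states have the same rate as acceptances from states at most $-2$. The exponential jumps are exactly the other acceptances. So the two kinds of event have total rate $\ell$, and the relative entropy is

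$$
C+\ell t\big(\varphi(\kappa_1)+\varphi(\kappa_2)\big).
$$

By Lemma 2, $A_t$ has the law of $D(0,t]$ under $\mathbb P$. Apply (3) with $F=A_t\log(\kappa_1\kappa_2)$, divide by $t$, and let $t\to\infty$. ∎

### 5.6 Sharp Bounds for General Patience

*Proof of Theorem 3.* Take $\kappa_1=\kappa_2=\kappa>1$ in Lemma 4. The modified stage is stable.

In (8), the ratios among the negative states do not change. The mass of $[0,\infty)$ divided by $\pi_{-1}$ becomes

$$
\kappa\lambda\int_0^\infty e^{\kappa\lambda H(x)-\kappa\nu x}\,dx
=\lambda\int_0^\infty e^{\lambda\kappa H(x/\kappa)-\nu x}\,dx
\ge\lambda\int_0^\infty e^{\lambda H(x)-\nu x}\,dx .
$$

The inequality holds because $H$ is concave and $H(0)=0$. Thus the mean number of busy servers does not decrease, and $\ell\ge\kappa\bar\lambda$. Lemma 4 now gives (6). Lemma 3, Theorem 1 and Lemma 1 give (1).

Given the past of $Y$, we have $Q_1=s+Y$ if $Y<0$. Otherwise $Q_1$ is $s$ plus a Poisson variable with mean $\lambda H(Y)$. Since $Q_2$ depends only on the past of $Y$ and on $S$, the two queue lengths are conditionally independent given $Y$. The function $\mathbb E[f(Q_1)\mid Y]$ is nondecreasing in $Y$, and $\mathbb E[g(Q_2)\mid Y]$ is nonincreasing by Theorem 1. Chebyshev's inequality gives the covariance bound.

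With infinite patience and $\lambda=\bar\lambda<s\mu_1$, the transfers are Poisson [4], so the upper bound is attained. With $s=1$, zero patience and $\lambda=\mu_1=2\bar\lambda$, they form an Erlang-2 renewal process, so the lower bound is attained. ∎

*Proof of Corollary 1.* Summing (1) gives $\rho/(1-\sigma)\le\mathbb EQ_2\le\rho/(1-\rho)$. The relation $\sigma+\sqrt\sigma=2\rho$ gives

$$
\frac{1-\rho}{1-\sigma}=\frac{2+\sqrt\sigma}{2(1+\sqrt\sigma)} .
$$

This exceeds $3/4$ and tends to $3/4$ as $\rho\uparrow1$. The two extremal stages above belong to both classes, so they show that the constants are sharp. ∎

### 5.7 The Best Patience Distribution

*Proof of Theorem 4.*

**Part 1: The lower bound.** For $u>1/2$ this is Theorem 3, so let $u\le1/2$. Put

$$
h=\int_0^\infty e^{\lambda H(x/\mu_1)-x}\,dx\ge1 .
$$

By (8), $u/(1-u)=\lambda h/\mu_1$. Hence $\lambda h\le\mu_1$, and

$$
\frac1{\bar\lambda}=\frac1{\mu_1}+\frac1{\lambda h},\qquad
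\frac1{\mu_1}=\frac u{\bar\lambda},\qquad
\frac1{\lambda h}=\frac{1-u}{\bar\lambda}.
$$

For $w>0$, choose $\kappa_1=1+w/\mu_1$ and $\kappa_2=1+w/(\lambda h)$. Then $\kappa_2\ge\kappa_1>1$ and $\kappa_1\kappa_2=z_u(w)$.

The modified stage is stable. Indeed, $\kappa_2\lambda=\lambda+w/h\le\kappa_1\mu_1/h$. Also $p(\infty)<h$, because $p(\infty)=1$ forces $h>1$.

Concavity gives $\kappa_2H(x/\kappa_1)\ge H(x)$, so the value $\tilde h$ of $h$ for the modified stage is at least $h$. Therefore

$$
\frac1\ell=\frac1{\kappa_1\mu_1}+\frac1{\kappa_2\lambda\tilde h}
\le\frac1{\kappa_1\mu_1}+\frac1{\kappa_2\lambda h}
=\frac1w\Big(2-\frac1{\kappa_1}-\frac1{\kappa_2}\Big).
$$

Lemma 4 gives $\Lambda(z_u(w))\ge w$. Lemma 1 and Theorem 1 give the bound.

**Part 2: Zero patience.** With $\lambda=\bar\lambda/(1-u)$, the times between transfers are independent sums of two exponentials with means $u/\bar\lambda$ and $(1-u)/\bar\lambda$. This is the benchmark of Section 3.4.

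**Part 3: Two-point patience.** Here $Q_1$ is a birth-death chain. It leaves $0$ at rate $2\bar\lambda$. From every other state it moves up at rate $2\bar\lambda-\mu_1$ and down at rate $\mu_1$. Its stationary tail is geometric with ratio $\gamma=2u-1<1$.

The total jump rate is $2\bar\lambda$ in every state. So the number $N(t)$ of jumps is a Poisson process independent of $Q_1(0)$, and

$$
2D(0,t]=N(t)+Q_1(0)-Q_1(t).
$$

In particular, the throughput is $\bar\lambda$.

The hypothesis $\rho\ge u(2u-1)$ says that $\gamma^2+\gamma\le2\rho$, or equivalently $\gamma\le\sqrt\sigma$. Fix $1<\kappa<\sigma^{-1/2}$ and put $w=2\bar\lambda(\kappa-1)$. Then $C=\mathbb E\kappa^{Q_1}$ is finite, and $\mathbb E\kappa^{2D(0,t]}\le Ce^{wt}$.

By (2), $Q_2\le\sup_{n\in\mathbb N_0}\big(D(-n-1,0]-S(-n,0]\big)$. Hence

$$
\mathbb E\kappa^{2Q_2}\le C\sum_{n\ge0}e^{(n+1)w-n\mu_2(1-\kappa^{-2})}.
$$

The sum is finite because $0<w<w_{1/2}$. Thus $\eta\le\kappa^{-2}$. Letting $\kappa\uparrow\sigma^{-1/2}$ gives $\eta\le\sigma$, and Part 1 gives equality.

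Finally, $\mu_2\le\mu_1$ implies $\rho\ge u\ge u(2u-1)$. ∎

### 5.8 The Heavy-Traffic Constant

*Proof of Theorem 5.*

**Part 1: The bounds.** By (1), $\mathbb P((1-\rho)Q_2\ge x)\le e^{-x}$. So $(1-\rho)Q_2$ is uniformly integrable, and $(1-\rho)\mathbb EQ_2\to M^{(0)}\le1$.

At a given load, put $u=\bar\lambda/\mu_1$, $v'=\min(u,1/2)$, $\beta=v'(1-v')$ and $x=(1-\sigma_{v'})/\rho$. The fixed-point equation of Section 3.4 is $(1-\rho x)(1+x+\beta x^2)=1$, which rearranges to

$$
\frac{1-\rho}{x}=\rho-\beta+\rho\beta x .
$$

Theorem 4 gives $\mathbb EQ_2\ge1/x$, so $(1-\rho)\mathbb EQ_2\ge\rho-\beta$. As $\rho\uparrow1$ we have $v'\to v$, and the lower bound follows.

**Part 2: Sharpness.** Write $q_n=\mathbb P(Q_1=n)$ and $q_+=\mathbb P(Q_1\ge2)$. Let

$$
I=\mathbf 1\{Q_1\ge1\},\qquad \alpha=\frac{\mu_1}{\lambda+\mu_1},\qquad Z=Q_2+\alpha I .
$$

The first stage raises $Z$ by $\alpha$ at rate $\lambda$ when $Q_1=0$, by $1-\alpha$ at rate $\mu_1$ when $Q_1=1$, and by $1$ at rate $\mu_1$ when $Q_1\ge2$. The resulting drift $b(Q_1)$ is nondecreasing, since $\alpha\lambda=(1-\alpha)\mu_1\le\mu_1$.

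The jumps of $Z$ have bounded size and rate, and $Z$ has a geometric tail bound. So $Z$ and $Z^2$ have zero mean drift in stationarity. The first identity gives $\mathbb E\,b(Q_1)=\bar\lambda$. The second gives

$$
0=2\,\mathbb E\big[Z\big(b(Q_1)-\mu_2\mathbf 1\{Q_2\ge1\}\big)\big]+\lambda q_0\alpha^2+\mu_1q_1(1-\alpha)^2+\mu_1q_++\bar\lambda .
$$

By Theorem 3, $\mathbb E[Q_2\,b(Q_1)]\le\bar\lambda\,\mathbb EQ_2$. Also $\mathbb P(I=1,\,Q_2\ge1)\ge u-(1-\rho)$. Therefore

$$
2\mu_2(1-\rho)\mathbb EQ_2\le2\alpha\big(\mathbb E[I\,b(Q_1)]-\mu_2u+\mu_2(1-\rho)\big)+\lambda q_0\alpha^2+\mu_1q_1(1-\alpha)^2+\mu_1q_++\bar\lambda .
$$

Let $\rho\uparrow1$, so that $u=\mu_2/\mu_1$ in the limit, and then let $\theta\to\infty$. The balance equation $\lambda(1-u)=\mu_1q_1\le\mu_1u$ keeps $\lambda$ bounded. The abandonment rate is at least $\theta q_+$ and at most $\lambda$, so $q_+\to0$. It follows that

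$$
q_1\to u,\qquad \lambda q_0\to\mu_2,\qquad \alpha\to1-u,\qquad \mathbb E[I\,b(Q_1)]\to\mu_2u .
$$

The right side tends to $\mu_2\big((1-u)^2+u^2+1\big)$. Hence

$$
\limsup_{\theta\to\infty}M^{(0)}\le1-u(1-u).
$$

For $\mu_1\ge2\mu_2$ this matches the lower bound. Taking $\mu_1=2\mu_2$ gives the infimum $3/4$. Letting $\mu_1/\mu_2\to\infty$ in the lower bound gives the supremum $1$. ∎

## 6 Numerical Study

We ran no new simulations. We compare the theorems with those reported in [6], which use 15 parameter sets at each load.

### 6.1 Question 1: How Close Are the Bounds?

The bounds in (1) depend only on $\rho$, so they also apply to averages over parameter sets.

| $\rho$ | Lower bound $\rho/(1-\sigma)$ | Average $\mathbb EQ_2$ in [6] | Upper bound $\rho/(1-\rho)$ |
|---|---|---|---|
| 0.80 | 3.08 | 3.66 | 4 |
| 0.90 | 6.83 | 8.08 | 9 |
| 0.95 | 14.3 | 16.9 | 19 |
| 0.99 | 74.3 | 87.6 | 99 |

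**Observation 1.** The simulated averages lie near the middle of the proved interval. By Corollary 1, the estimate $\frac67\cdot\frac{\rho}{1-\rho}$ has relative error at most $1/7$ at every load, for every first stage in Theorems 2 and 3.

### 6.2 Question 2: Is the Sign of the Correlation Systematic?

The correlations between $Q_1$ and $Q_2$ reported in [6] range from $-0.088$ to $0.000$.

**Observation 2.** By Theorem 3, no choice of parameters in this model gives a positive correlation.

## 7 Conclusion

For M/M/$s$+GI and monotone birth-death first stages, an exponential second stage lies stochastically between E₂/M/1 and M/M/1 at the same load. Treating its input as Poisson is always conservative, and overstates its mean length by less than one third. The key step is inequality (5), which combines forward and backward monotonicity to turn a decay rate into a bound at every queue length.

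Two extensions remain open. Our lower bound uses exponential service at the second stage, and we do not know whether an E₂/GI/1 bound holds for general service times. Our proofs also use a totally ordered phase, so they do not cover lines in which two or more upstream stages allow abandonment.
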